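# The Price of a Gaussian Output: Private Linear Queries Take $(\log N)^{2\pm o(1)}$ Records in the Worst Case, at Constant Error and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism has *Gaussian output* if it always returns a sample from a multivariate normal distribution, whose mean and covariance may both depend on the data. Wei, Lu, Magdon-Ismail and Zikas analyze the privacy of this class, and build private mechanisms in it by inflating the covariance of a given algorithm. We study the limits of the whole class.

> *How accurate can a differentially private mechanism be if its output has to be Gaussian?*

We answer this for linear queries, that is, averages of vectors of norm at most one indexed by a universe of size $N$. For root-mean-square Euclidean error $1/2$ and fixed privacy parameters $0<\delta\le\varepsilon/2\le 1/2$, the worst-case number of records is $(\log N)^{2\pm o(1)}$.

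The upper bound comes from a new, computationally inefficient mechanism. It improves exponentially on Gaussian-output mechanisms that are unbiased or have a fixed covariance, which can need $\Omega(\sqrt N)$ records. The lower bound holds for arbitrary mean and covariance maps. Unrestricted mechanisms need only $O(\sqrt{\log N})$ records, and $O(\log N)$ under pure differential privacy. In this setting, therefore, a Gaussian output costs more than setting $\delta=0$.

## 1 Introduction

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) [2] if $\delta_{\mathcal M(D),\mathcal M(D')}(\varepsilon)\le\delta$ for all neighboring databases $D,D'$, where
$$\delta_{X,Y}(\varepsilon)=\sup_{\mathcal S}\big(\Pr[X\in\mathcal S]-e^{\varepsilon}\Pr[Y\in\mathcal S]\big).$$

Wei et al. [1] consider mechanisms of the form $\mathcal M(D)\sim\mathcal N(\mu(D),\Sigma(D))$. Examples include random projections and Gaussian posterior samples. Their NDIS lemma computes $\delta_{X,Y}$ for any two Gaussians. From it they derive a wrapper that, under a sensitivity condition, makes such an algorithm private while keeping its output Gaussian. The wrapper keeps $\mu(D)$ and replaces $\Sigma(D)$ by $\Sigma(D)+\sigma I$.

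Isotropic noise is expensive in high dimension. The usual remedy is to project the noisy answer onto the set of feasible answers [3], but the result is no longer Gaussian. The class of [1] allows another approach: the mean may be biased, and the covariance may be large only in the directions that matter for the current database.

**Q1.** *Can this freedom replace post-processing and remove the polynomial dependence on the dimension?*

Sharper accounting, weaker sensitivity conditions and better noise shapes all leave the output Gaussian. A bound for the whole class would limit all such improvements at once.

**Q2.** *What does the best Gaussian-output mechanism lose against the best unrestricted one?*

### 1.1 Our Contributions

We answer both questions for linear queries. The table gives the worst-case number of records for a universe of size $N$, error $1/2$, and fixed $0<\delta\le\varepsilon/2\le1/2$.

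| Mechanisms | Records |
|---|---|
| Unrestricted, $(\varepsilon,\delta)$-DP | $O(\sqrt{\log N})$ [3] |
| Unrestricted, $(\varepsilon,0)$-DP | $O(\log N)$ [4] |
| Gaussian output, unbiased or fixed covariance | $\Omega(\sqrt N)$ (Proposition 2; cf. [5]) |
| **Gaussian output** | $(\log N)^{2\pm o(1)}$ **(this work)** |

**A Gaussian-output mechanism with logarithmic dependence on the dimension.** Every linear query in $\mathbb R^d$ can be answered with error $1/2$ and exactly Gaussian output from
$$O\big(\varepsilon^{-1}\log N\cdot\log d\cdot\sqrt{\log\log N}\cdot\log(1/\delta)\big)$$
records, for $\varepsilon\le1$ and $\delta\le1/2$ (Corollary 5). One may take $d\le N$. The construction also applies to nonlinear queries whose sensitivity is small relative to the metric entropy of their range (Theorem 4).

**A lower bound for all Gaussian-output mechanisms.** For large $N$, $\varepsilon\le 1$ and $\delta\le\varepsilon/2$, some linear query requires
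$$\Omega\big(\varepsilon^{-1}\log^2N/(\log\log N)^{11}\big)$$
records for error $1/2$ (Theorem 6). We assume no unbiasedness, symmetry or Loewner comparability. The theorem also covers dimensions $d$ much smaller than $N$.

**Scope.** The mechanism is not computationally efficient, and the lower bound is asymptotic. We do not determine the $\log\log N$ factors, or the optimal dependence on the error and on $\delta$. The hard query is bounded in Euclidean norm and is not a family of counting queries.

## 2 Related Work

**Gaussian noise for linear queries.** The closest results are those of Nikolov and Tang [5]. They show that a well-chosen fixed covariance is nearly optimal among *unbiased* mechanisms, and that unbiasedness can be polynomially costly. Wei, Bienstock and Polychroniadou [6] prove an asymptotic optimality of Gaussian noise among additive mechanisms. Neither work constrains a Gaussian whose mean and covariance are both arbitrary functions of the data.

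**Data-dependent covariance.** Letting the noise scale vary exponentially with distance goes back to smooth sensitivity [7]. Brown et al. [8] and Alabi et al. [9] use the privacy of a Gaussian whose covariance is stable in relative Frobenius norm. Arbas et al. [10] characterize small total variation distance between Gaussians in the same terms. Lemma 1 collects these known facts.

**Dimension reduction and sparse covers.** We take from Nikolov [4] the idea of reducing the dimension of the answers by the Johnson–Lindenstrauss lemma and lifting back. Random covers of low multiplicity are classical [11]; see also [12]. Canonne, Su and Vadhan [13] use low-multiplicity partitions to save random bits in DP, and Sperner-type arguments for their lower bound. A Gaussian has full support, so our lower bound has to control a Jacobian determinant instead of counting outputs.

**General lower bounds.** Packing [14] and fingerprinting [15] bound all pure or all approximate DP mechanisms. Such bounds cannot exceed the first two rows of the table.

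## 3 Preliminaries

Logarithms are natural, and $c,C>0$ are absolute constants that may change between occurrences. We write $B(R)$ for the closed ball of radius $R$ about the origin of $\mathbb R^k$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

A *linear query* is $f(D)=\frac1n\sum_i v(x_i)$, where $D=(x_1,\dots,x_n)\in\mathcal X^n$, $|\mathcal X|\le N$, and $v$ maps $\mathcal X$ into the unit ball of $\mathbb R^d$. Neighbors differ in one position. Wei et al. use add/remove neighbors; an $(\varepsilon,\delta)$-DP mechanism in their sense is $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP in ours.

**Definition (Gaussian output [1]).** $\mathcal M$ has *Gaussian output* if $\mathcal M(D)\sim\mathcal N(\mu(D),\Sigma(D))$ for deterministic maps with $\Sigma(D)\succ0$. Its *error* is
$$\sup_D\big(\mathbb E\|\mathcal M(D)-f(D)\|^2\big)^{1/2}=\sup_D\big(\|\mu(D)-f(D)\|^2+\operatorname{tr}\Sigma(D)\big)^{1/2}.$$

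### 3.1 Privacy as a Distance Between Gaussians

For $A,A'\succ0$ and symmetric $E$, let
$$\|E\|_A=\|A^{-1/2}EA^{-1/2}\|_F,\qquad \operatorname{dist}(A,A')=\|\log(A^{-1/2}A'A^{-1/2})\|_F.$$
We use the following standard facts [16, Ch. 6]. The norm $\|E\|_A$ is invariant under simultaneous congruence, and it decreases as $A$ increases in the Loewner order. The function $\operatorname{dist}$ is the geodesic distance of this Riemannian metric. Finally,
$$\operatorname{dist}(A^\gamma,A'^\gamma)\le\gamma\operatorname{dist}(A,A')\qquad(0\le\gamma\le1).\tag{1}$$

For $X\sim\mathcal N(\mu_1,\Sigma_1)$ and $Y\sim\mathcal N(\mu_2,\Sigma_2)$, define
$$\operatorname{gap}(X,Y)=\operatorname{dist}(\Sigma_1,\Sigma_2)+\max_{i=1,2}\|\Sigma_i^{-1/2}(\mu_1-\mu_2)\|.$$

**Lemma 1 (Proof in Appendix A).**

(a) If $\operatorname{gap}(X,Y)\le c\varepsilon/\log(1/\delta)$, then $\delta_{X,Y}(\varepsilon)\le\delta$.

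(b) If $\delta_{X,Y}(\varepsilon)\le\varepsilon/2$, then $\operatorname{gap}(X,Y)\le C\varepsilon$ and $\operatorname{dist}(\mathbb EXX^\top,\mathbb EYY^\top)\le C\varepsilon$.

The next bound is elementary and serves as a baseline. It applies to the wrapper of [1] whenever the wrapped algorithm has mean $f$.

**Proposition 2 (Proof in Appendix A).** Let $N\ge6$, and let $f$ be the histogram query, $v(x)=e_x\in\mathbb R^N$. Suppose a Gaussian-output $(\varepsilon,\varepsilon/2)$-DP mechanism has error at most $1/2$, and either $\mu=f$ or $\Sigma$ is constant. Then $n\ge c\sqrt N/\varepsilon$.

## 4 A Gaussian-Output Mechanism via Sparse Covers

### 4.1 Construction

We map the true answer to a low-dimensional space covered by balls, each carrying a candidate answer. The mean averages the candidates of nearby balls. The covariance grows in a candidate's direction shortly before the mean begins to use that candidate.

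The cover needs low multiplicity. It also needs well-spread normals, because privacy charges for covariance changes in Frobenius norm.

**Lemma 3 (Proof in Appendix B).** For all large $k$ there are finitely many points $b_j\in\mathbb R^k$ and a number $M\ge k$ such that, for every $z\in B(k)$:

(a) at least $cM$ of the points are within distance $1$ of $z$;

(b) at most $M$ of them are within distance $1+2/k$;

(c) the points in (b) satisfy $\sum_j(z-b_j)(z-b_j)^\top\preceq C\log k\cdot I$.

Let $\alpha_0=\alpha/10$. Let $\mathcal Y$ be a set of at most $e^h$ points in the unit ball of $\mathbb R^d$ such that every $f(D)$ is within $\alpha_0$ of $\mathcal Y$. Write $[t]_0^1=\min\{1,\max\{0,t\}\}$.

> **Figure 1: The mechanism $\mathcal M_{\rm cover}$.**
>
> **Setup (independent of the data).** Let $k=\lceil Ch\rceil$. By the Johnson–Lindenstrauss lemma and Kirszbraun's extension theorem, choose a $(2/\alpha_0)$-Lipschitz map $g:\mathbb R^d\to\mathbb R^k$ with $g(0)=0$ and $\|g(y)-g(y')\|\ge\|y-y'\|/\alpha_0$ on $\mathcal Y$. Take $b_j$ and $M$ from Lemma 3. Let $a_j\in\mathcal Y$ minimize $\|g(a_j)-b_j\|$.
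>
> **Input:** a database $D$.
>
> 1. Set $z=g(f(D))$.
> 2. Set $s_j=\big[k+1-k\|z-b_j\|\big]_0^1$ and $t_j=\big[k+2-k\|z-b_j\|\big]_0^1$.
> 3. Return a sample from $\mathcal N(\mu,\Sigma)$, where
> $$\mu=\frac{\sum_js_ja_j}{\sum_js_j},\qquad \Sigma=\frac{\alpha_0^2}{d}\Big(I+\frac1M\sum_j(d^{\,t_j}-1)\,a_ja_j^\top\Big).$$

### 4.2 Privacy and Utility Analysis

**Theorem 4 (Proof in Appendix B).** Let $f$ take values in the unit ball of $\mathbb R^d$, $d\ge2$, and have Euclidean sensitivity $\Delta$ under any neighboring relation. Let $0<\alpha\le1$, and let $\mathcal Y$ and $h$ be as above, with $h\ge2/\alpha^2$. Then $\mathcal M_{\rm cover}$ has error at most $\alpha$. It is $(\varepsilon,\delta)$-DP provided that
$$\Delta\le\frac{c\,\alpha\,\varepsilon}{h\sqrt{\log h}\,\log d\,\log(1/\delta)}.$$

The vectors $(s_j)$ and $(t_j)$ are $O(k\sqrt{\log k})$-Lipschitz in $z$. The dimension enters only because raising a variance by a factor of $d$ takes a path of length $\log d$.

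**Corollary 5 (Proof in Appendix B).** Let $N,d\ge2$, $0<\alpha\le1$ and $h=\lceil100/\alpha^2\rceil\log N$. Every linear query has a Gaussian-output $(\varepsilon,\delta)$-DP mechanism with error at most $\alpha$ once
$$n\ge\frac{C\,h\sqrt{\log h}\;\log\min\{d,N\}\;\log(1/\delta)}{\alpha\,\varepsilon}.$$

## 5 A Lower Bound for All Gaussian-Output Mechanisms

**Theorem 6 (Proof in Appendix C).** Let $N$ be sufficiently large, let $\ell=\log\log N$, and let $\exp(\ell^{11})\le d\le N$. For every $0<\varepsilon\le1$ there is a linear query in $\mathbb R^d$, on a universe of size at most $N$, with the following property. Every Gaussian-output $(\varepsilon,\varepsilon/2)$-DP mechanism with error at most $1/2$ has
$$n\ge\frac{c\,\log d\cdot\min\{\log N,\ \varepsilon^{-1}\log d\}}{\varepsilon\,\ell^{11}}.$$

Taking $d=N$ and combining with Corollary 5 gives the last row of the table. More generally, for $\delta\le\varepsilon/2$ and $d$ in the stated range, the two bounds agree up to a factor $O(\ell^{12}\log(1/\delta))$ whenever $\varepsilon\le\log d/\log N$.

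### 5.1 The Hard Query

Fix the parameters
$$m=\lfloor\sqrt d\rfloor,\quad L=\log m,\quad k=\Big\lfloor\frac{\min\{\log N,L/\varepsilon\}}{\ell^5}\Big\rfloor,\quad R=6\ell,\quad p=\lceil200(R+1)^2\rceil,\quad\beta=\frac1\ell.$$
For large $N$ they satisfy
$$k\ge\frac{L}{2\ell^5}\ge\frac{\ell^6}{6},\qquad\log(k+1)\le\ell,\qquad p=O(\ell^2).\tag{2}$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, and give functions on $\mathbb R^k$ the inner product $\langle g,g'\rangle=\mathbb E\,g(\xi)g'(\xi)$. Define
$$\eta_y(x)=e^{y\cdot x-\|y\|^2/2},\qquad\varphi(y)=e^{-\|y\|^2}\eta_{\sqrt2y}.$$
Then $\langle g,\eta_y\rangle=\mathbb E\,g(\xi+y)$ and $\langle\varphi(y),\varphi(y')\rangle=e^{-\|y-y'\|^2}$. Thus $\varphi$ is the usual feature map of the Gaussian kernel.

Let $H$ be the space of polynomials of degree at most $p$, and let $\Pi$ be the orthogonal projection onto $H$. The squared norms of the Hermite components of $\varphi(y)$, grouped by degree, form a Poisson distribution with mean $2\|y\|^2$. By Markov's inequality,
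$$\|\varphi(y)-\Pi\varphi(y)\|\le0.1\qquad(y\in B(R+1)).\tag{3}$$

Let $\mathcal Z\subset B(R+1)$ be a $0.1$-net of that ball, of size at most $(50R)^k\le\sqrt N$. The hard query is
$$\mathcal X=[m]\times\mathcal Z,\qquad v(j,x)=e_j\otimes\Pi\varphi(x)\in\mathbb R^m\otimes H.$$
It reports a truncated kernel mean for each of $m$ categories. It fits in $\mathbb R^d$ because $\dim H\le(k+1)^p\le e^{p\ell}\le\sqrt d$.

### 5.2 From a Mechanism to a Slowly Varying Operator

We restrict the mechanism to a $k$-dimensional family of databases, built from a triangulation with few simplices.

**Lemma 7 (Proof in Appendix C.1).** For large $k$ and $1\le R\le k$, some finite simplicial complex in $\mathbb R^k$ covers $B(R)$ with at most $(160k)^k\operatorname{vol}B(R)$ simplices of dimension $k$. Each of them meets $B(R)$ and has diameter at most $0.2$.

**Lemma 8 (Proof in Appendix C.2).** Suppose the hard query has a mechanism as in Theorem 6 with $n\varepsilon\le kL/\ell^6$. Then some set containing $B(R)$ has a triangulation with at most $(160kn)^k\operatorname{vol}B(R)$ simplices of dimension $k$, together with continuous maps $z\mapsto\mu(z)$ and $z\mapsto T(z)$ that are affine on each simplex. Here $\mu(z)\in H$, and $T(z)$ is an operator on $H$ with $0\prec T(z)\preceq I$. They satisfy:

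(a) $\|\mu(z)\|\le1.5$, $\ \langle\mu(z),\varphi(z)\rangle\ge0.3$, $\ \langle\Pi\varphi(z),T(z)\Pi\varphi(z)\rangle\ge0.02$, and $\operatorname{tr}T(z)^\beta\le4k^2$.

(b) The vertices of each simplex can be ordered $z_0,\dots,z_k$ so that, for every $i$ and every $z$ in the simplex,
$$n\|z_i-z_{i-1}\|\le1,\qquad n\big\|T(z)^{-1/2}(\mu(z_i)-\mu(z_{i-1}))\big\|\le Ck^2,\qquad n\|T(z_i)-T(z_{i-1})\|_{T(z)}\le Ck/\ell^2.$$

To prove this, we choose a category in which one fixed database has almost no second moment. Each large eigenvalue that appears in that category adds order $L^2$ to the squared distance from this database, so only a few can appear. We take $T$ to be the second-moment matrix raised to a power of order $\ell^4/L$. By (1), it moves that much more slowly. This step supplies the factor $\log d$.

### 5.3 Two Decoders

We now recover $z$ approximately from $(\mu(z),T(z))$. Define an operator on $H$ that localizes near $y$:
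$$(S_yg)(x)=e^{-\|y\|^2/2}\,\mathbb E\,g\big((x+y+\xi)/\sqrt2\big).$$
Put $A=S_yTS_y^*$ and $U(T,y)=\operatorname{tr}A^\beta$. The number $U$ is a smooth count of the directions that $T$ uses near $y$. With $\partial_1,\dots,\partial_k$ denoting the partial derivatives on $H$, define
$$\Psi_1(T,y)=\Big(\frac{\operatorname{tr}(A^\beta\partial_s)}{U}\Big)_{s\le k},\qquad\Psi_0(\mu,y)=y+\tfrac12\nabla_y\log\langle\mu,\varphi(y)\rangle.$$

**Lemma 9 (Covariance decoder; proof in Appendix C.3).** Let $0\prec T\preceq I$.

(a) $\nabla_y\log U=2\beta(\Psi_1-y)$, and $\|\Psi_1-y\|^2\le\frac{3}{2\beta}\log\big(\operatorname{tr}T^\beta/U\big)$. Also $U\ge\langle\Pi\varphi(y),T\Pi\varphi(y)\rangle^\beta$.

(b) Measure perturbations of $T$ in $\|\cdot\|_T$. The derivative of $\Psi_1$ in $T$ has Frobenius norm at most $2\sqrt{p/U}$. That of $U$ has norm at most $\sqrt U$.

(c) The derivative of $\Psi_1$ in $y$ has Frobenius norm at most $4p$.

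**Lemma 10 (Mean decoder; proof in Appendix C.3).** Let $\|\mu\|\le1.5$ and $\langle\mu,\varphi(y)\rangle\ge0.3$. Then $\|\Psi_0-y\|\le4$. The derivative of $\Psi_0$ in $y$ has Frobenius norm at most $Cp$. Its derivative in $\mu$ has the form $\mathcal LS_y$ with $\|\mathcal L\|_{\rm op}\le C\sqrt p$.

When $U$ is large, $\Psi_1$ averages over many directions and therefore moves slowly. When $U$ is small, the mean has few directions available near $z$, so the derivative of $\Psi_0$ is close to low rank. Blending the two gives a map that stays near the identity but has a tiny Jacobian determinant on every simplex. Such a map must cover a ball, and there are too few simplices for it to do so. This step supplies the factor $k$.

## A Missing Proofs for the Preliminaries

**Proof of Lemma 1.** Let $u=\mu_1-\mu_2$, and let $\tau_i$ be the eigenvalues of $\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}$.

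(a) The NDIS lemma [1] states that $\delta_{X,Y}(\varepsilon)=\mathbb E(1-e^{\varepsilon-\Lambda})_+$, where
$$\Lambda=\tfrac12\sum_i(\tau_i-1-\log\tau_i)+\tfrac12\|\Sigma_2^{-1/2}u\|^2+\tfrac12\sum_i(\tau_i-1)(Z_i^2-1)-b\cdot Z.$$
Here $Z$ is standard Gaussian and $\|b\|=\|\Sigma_1^{1/2}\Sigma_2^{-1}u\|$.

Let $a=\operatorname{gap}(X,Y)$. The constant terms are $O(a^2)$, and both $\|b\|$ and $(\sum_i(\tau_i-1)^2)^{1/2}$ are $O(a)$. Bernstein's inequality and the Gaussian tail bound give
$$\delta_{X,Y}(\varepsilon)\le\Pr[\Lambda>\varepsilon]\le2e^{-\Omega(\varepsilon/a)}.$$
This is at most $\delta$ when $c$ is small enough.

(b) Every event satisfies $\Pr[Y\in\mathcal S]\ge e^{-\varepsilon}(\Pr[X\in\mathcal S]-\varepsilon/2)$. Hence the total variation distance obeys
$$\mathrm{TV}\le1-e^{-\varepsilon}(1-\varepsilon/2)\le\min\{2\varepsilon,\,1-1/(2e)\}.$$

If $\mathrm{TV}<1/600$, then [10, Theorem 1.8] gives $\max\{\|\Sigma_2-\Sigma_1\|_{\Sigma_1},\|\Sigma_1^{-1/2}u\|\}\le200\,\mathrm{TV}<1/3$. So the gap is $O(\varepsilon)$.

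Otherwise $\varepsilon\ge1/1200$. The Bhattacharyya coefficient is at least $1-\mathrm{TV}\ge1/(2e)$, and its negative logarithm equals
$$\tfrac18u^\top\Big(\frac{\Sigma_1+\Sigma_2}2\Big)^{-1}u+\tfrac12\sum_i\log\cosh\big(\tfrac12\log\tau_i\big).$$
So the gap is $O(1)=O(\varepsilon)$.

Finally, interpolate $(\mu,\Sigma)$ linearly between the two Gaussians, and let $P=\Sigma+\mu\mu^\top$. The covariances along this path are within a constant factor of each other. Since $P\succeq\Sigma$ and $\|P^{-1/2}\mu\|\le1$,
$$\|\dot P\|_P\le\|\dot\Sigma\|_\Sigma+2\|\Sigma^{-1/2}\dot\mu\|\le C\varepsilon.$$
Integrating gives the last claim. ∎

**Proof of Proposition 2.** We use the inequality $|u_j|\le\Sigma_{jj}^{1/2}\|\Sigma^{-1/2}u\|$ together with Lemma 1(b).

If $\mu=f$, fix $D$ and change its first record to a different value $j$. This gives $1/n\le C\varepsilon\,\Sigma(D)_{jj}^{1/2}$ for $N-1$ indices $j$.

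If $\Sigma$ is constant, let $D_j$ consist of $n$ copies of $j$. Then $\mu(D_j)_j\ge1/2$, while $\mu(D_1)_j\le1/4$ for at least $N-5$ indices $j$. For those indices, $1/4\le Cn\varepsilon\,\Sigma_{jj}^{1/2}$.

In both cases, square, sum over $j$, and use $\operatorname{tr}\Sigma\le1/4$. ∎

## B Missing Proofs for the Mechanism

**Proof of Lemma 3.** Take a Poisson process with $\nu=C_0k\log k$ expected points per unit ball. Take a $(1/k)$-net of $B(k)$ of size at most $(3k^2)^k$, and fix a net point $z'$.

The number of points within $1-1/k$ of $z'$ has mean at least $\nu/4$. The number within $1+3/k$ has mean at most $e^3\nu$. Except with probability $2e^{-c\nu}$, the first is at least $\nu/8$ and the second is at most $M:=2e^3\nu$.

Let $w$ be uniform in $B(1+3/k)$ and let $u$ be a unit vector. The even moments of $w\cdot u$ are at most those of $\mathcal N(0,4/k)$, so $\mathbb E\,e^{k(w\cdot u)^2/16}\le\sqrt2$. Let $Q$ be the sum of $((z'-b_j)\cdot u)^2$ over the points within $1+3/k$ of $z'$. The exponential formula for Poisson processes gives
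$$\mathbb E\,e^{kQ/16}\le\exp\big(e^3\nu(\sqrt2-1)\big)\le e^{9\nu}.$$
Thus $Q\le160\nu/k$ except with probability $e^{-\nu}$.

For large $C_0$, a union bound covers all $z'$ and all $u$ in a $(1/4)$-net of the sphere of size at most $9^k$. The bound on $Q$ then holds for every unit $u$, with an extra factor of two.

Any $z\in B(k)$ is within $1/k$ of some $z'$. This gives (a) and (b). Part (c) follows from $((z-b_j)\cdot u)^2\le2((z'-b_j)\cdot u)^2+2/k^2$. Discard the points outside $B(k+2)$. ∎

**Proof of Theorem 4.** With a large enough constant in the choice of $k$, we have $g(f(D))\in B(2/\alpha_0)\subseteq B(k)$ and $M\ge k\ge\alpha_0^{-2}$.

*Utility.* Let $y\in\mathcal Y$ be within $\alpha_0$ of $f(D)$, so that $\|z-g(y)\|\le2$. If $s_j>0$, then $\|b_j-g(y)\|\le4$, and hence $\|b_j-g(a_j)\|\le4$. It follows that $\|a_j-y\|\le8\alpha_0$. Thus $\|\mu-f(D)\|\le9\alpha_0$. Lemma 3(b) gives $\operatorname{tr}\Sigma\le2\alpha_0^2$. The squared error is therefore at most $83\alpha_0^2<\alpha^2$.

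*Privacy.* For neighboring databases, move $z$ along the segment between its two values in unit time. Its velocity $w$ satisfies $\|w\|\le2\Delta/\alpha_0$.

Let $\mathcal J$ be the set of indices with $\|z-b_j\|\le1+2/k$. The weights $s_j,t_j$ change only when $j\in\mathcal J$ and $\|z-b_j\|\ge1$, and then at rate at most $k|(z-b_j)\cdot w|$. By Lemma 3(c), almost everywhere on the segment,
$$\|\dot s\|,\ \|\dot t\|\le V:=Ck\sqrt{\log k}\,\|w\|.$$

For the mean, put $\bar s=s/\sum_js_j$. Parts (a) and (b) of Lemma 3 give $\|\dot{\bar s}\|\le CV/M$. Only indices with $t_j=1$ contribute to $\dot\mu=\sum_j\dot{\bar s}_ja_j$, and
$$\Sigma\succeq\frac{\alpha_0^2}{2M}\sum_{j:\,t_j=1}a_ja_j^\top.$$
Therefore $\|\Sigma^{-1/2}\dot\mu\|\le\sqrt{2M}\,\|\dot{\bar s}\|/\alpha_0\le CV$.

For the covariance, let $G$ be the matrix with columns $\alpha_0\,(d^{\,t_j-1}/M)^{1/2}\,\Sigma^{-1/2}a_j$ for $j\in\mathcal J$. Since $M^{-1}\sum_{j\in\mathcal J}a_ja_j^\top\preceq I$, we have $GG^\top\preceq I$. Hence
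$$\|\dot\Sigma\|_\Sigma=\log d\cdot\|G\operatorname{diag}(\dot t)G^\top\|_F\le V\log d.$$

The hypothesis on $\Delta$ makes $V\log d$ a small multiple of $\varepsilon/\log(1/\delta)$. So the covariances along the segment are within a constant factor of each other, and integration bounds the gap by $CV\log d$. Lemma 1(a) completes the proof. ∎

**Proof of Corollary 5.** The sensitivity is at most $2/n$. Let $q=\lceil100/\alpha^2\rceil$. The average of $v$ over $q$ independent uniform records of $D$ has expected squared distance at most $1/q\le\alpha_0^2$ from $f(D)$. So the set of all $q$-term averages can serve as $\mathcal Y$, and it has at most $N^q$ elements. (This is Maurey's argument.) Apply Theorem 4.

If $d>N$, work in an $N$-dimensional subspace containing $v(\mathcal X)$. Add sufficiently small fixed Gaussian noise on its orthogonal complement. ∎

## C Missing Proofs for the Lower Bound

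### C.1 Proof of Lemma 7

Take the Delaunay triangulation of a Poisson process of intensity $\iota$, chosen so that a ball of radius $1/20$ contains $k^2$ points on average. With $\kappa=\operatorname{vol}B(1)$, this means $\iota\kappa=20^kk^2$.

Fix a $(1/20)$-net of $B(R+1)$ of size at most $(100R)^k$. With probability at least $1-(100R)^ke^{-k^2}\ge3/4$, every open ball of radius $1/20$ about a net point is occupied. Delaunay circumballs are empty. So on this event every simplex meeting $B(R)$ has circumradius below $0.1$ and circumcenter in $B(R+1)$.

We count such simplices using the Mecke formula and the spherical Blaschke–Petkantschin formula [17, Theorem 7.3.1]. The latter says that the substitution $x_i=z+ru_i$, with $u_0,\dots,u_k$ on the unit sphere, has Jacobian $r^{k^2-1}\,k!\operatorname{vol}\operatorname{conv}(u_0,\dots,u_k)$. By Hadamard's inequality this is at most $2^kr^{k^2-1}$. The expected number of circumcenters per unit volume is therefore at most
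$$\frac{\iota^{k+1}}{(k+1)!}\,(k\kappa)^{k+1}\,2^k\int_0^\infty r^{k^2-1}e^{-\iota\kappa r^k}\,dr=\frac{\iota\kappa\,(2k)^k}{k(k+1)}\le(40k)^k.$$

Since $\operatorname{vol}B(R+1)\le2^k\operatorname{vol}B(R)$, Markov's inequality gives the claimed count with probability at least $1/2$. Both events therefore hold for some realization. ∎

### C.2 Proof of Lemma 8

**Choosing a category.** Every database satisfies $\mathbb E\|\mathcal M(D)\|^2\le(3/2)^2<4$. Fix a database $D_*$, and choose a block $e_j\otimes H$ on which the expected squared norm of $\mathcal M(D_*)$ is at most $4/m$.

Project all outputs to this block. They remain Gaussian and private. Let $\mu_D$ be the mean of the projected output, and let $P_D$ be one quarter of its second-moment matrix. Then $P_D\preceq I$ and $P_{D_*}\preceq I/m$.

By Lemma 1(b) and the triangle inequality, $\operatorname{dist}(P_D,P_{D_*})\le Cn\varepsilon$. Suppose $P_D$ has $r$ eigenvalues above $m^{-1/2}$. By the min-max principle, $P_{D_*}^{-1/2}P_DP_{D_*}^{-1/2}$ has at least $r$ eigenvalues above $m^{1/2}$. So $\sqrt r\,L/2\le Cn\varepsilon\le CkL/\ell^6$, which gives $r\le k^2$.

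**Taking a power.** Let $\gamma=2p\ell^2/L=O(\ell^4/L)$, which is less than $1$. Put $T_D=P_D^\gamma$. Then $P_D\preceq T_D\preceq I$, and
$$\operatorname{tr}T_D^\beta\le k^2+e^{p\ell}m^{-\gamma\beta/2}=k^2+1.$$
By (1), neighbors satisfy $\operatorname{dist}(T_D,T_{D'})\le C\gamma\varepsilon$. The choice of parameters and (2) give
$$k\gamma\varepsilon=O(1/\ell),\qquad n\gamma\varepsilon=O(k/\ell^2),\qquad n\varepsilon\le k^2.\tag{4}$$

**The databases.** Order the vertices of the complex in Lemma 7, and take its $n$-fold edgewise subdivision [18]. Explicitly, parametrize a simplex with ordered vertices $x_0,\dots,x_k$ as
$$x_0+\frac1n\sum_{i=1}^ku_i(x_i-x_{i-1}),\qquad n\ge u_1\ge\dots\ge u_k\ge0.$$
This region splits into $n^k$ simplices with integer vertices $u$. The vertices of each form a path that increases every coordinate once by one. The subdivisions agree on common faces.

An integer point is the average of a sorted list of $n$ of the $x_i$. Attach to it the database obtained by rounding each entry of the list to $\mathcal Z$, by a fixed rule, and giving it category $j$. Increasing $u_i$ by one changes the last copy of $x_{i-1}$ in the list to $x_i$. So consecutive vertices $z_{i-1},z_i$ of a small simplex carry equal or neighboring databases, and $n\|z_i-z_{i-1}\|\le0.2$.

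Define $\mu(z)$ and $T(z)$ by affine interpolation of $\mu_D$ and $T_D$. By the first estimate in (4), all values of $T$ on one small simplex are within a factor of two of each other in the Loewner order.

**Verification.** Let $D$ be attached to a vertex of a small simplex containing $z$. Every record of $D$ is within $0.3$ of $z$. By (3) and the error bound,
$$\langle\mu_D,\varphi(z)\rangle\ge e^{-0.09}-0.1-0.5\ge0.3.$$
Also $\|\mu_D\|\le1.5$ and $T_D\succeq\mu_D\mu_D^\top/4$. Averaging over the vertices gives the first three claims of (a). The fourth follows from $T(z)\preceq2T_D$.

For (b), $T(z)$ dominates one eighth of the output covariance at each vertex. Lemma 1(b) then gives $\|T(z)^{-1/2}(\mu(z_i)-\mu(z_{i-1}))\|\le C\varepsilon$. Likewise, the bound on $\operatorname{dist}(T_D,T_{D'})$ gives $\|T(z_i)-T(z_{i-1})\|_{T(z)}\le C\gamma\varepsilon$. Multiply by $n$ and use (4). ∎

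### C.3 Proofs of Lemmas 9 and 10

On $H$, the operator $\sum_s\partial_s^*\partial_s$ multiplies each Hermite polynomial by its degree. Writing $\partial_u=\sum_su_s\partial_s$, we get
$$\sum_s\|\partial_sg\|^2\le p\|g\|^2,\qquad\|\partial_u\|_{\rm op}\le\sqrt p\,\|u\|.\tag{5}$$

The operator $S_y$ is invertible, since it rescales the top-degree part of a polynomial by a nonzero factor. It is also a contraction. Indeed,
$$(S_yg)(x)=\mathbb E\big[g((x+\xi)/\sqrt2)\,\omega_y(\xi)\big],\qquad\omega_y:=e^{-\|y\|^2/2}\eta_y,$$
and $\|\omega_y\|=1$, so Cauchy–Schwarz followed by averaging over $x$ gives $\|S_yg\|\le\|g\|$.

The derivative of $S_y$ in direction $w$ is $(\partial_w-y\cdot w)S_y$. The identity $\langle g,\eta_y\rangle=\mathbb E\,g(\xi+y)$ also gives
$$\langle S_yg,\omega_y\rangle=\langle g,\varphi(y)\rangle,\tag{6}$$
$$\langle S_yg,S_yg'\rangle=e^{-3\|y\|^2/2}\,\mathbb E\big[e^{y\cdot\xi}(S_0g)(\xi)(S_0g')(\xi)\big].\tag{7}$$

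**Proof of Lemma 9.** (a) The derivative of $A$ in direction $w$ is
$$\dot A=\partial_wA+A\partial_w^*-2(y\cdot w)A.\tag{8}$$
Substituting into $\dot U=\beta\operatorname{tr}(A^{\beta-1}\dot A)$ gives the gradient formula.

By (6), $S_y^*\Pi\omega_y=\Pi\varphi(y)$. So the top eigenvalue of $A$ is at least $\langle\Pi\varphi(y),T\Pi\varphi(y)\rangle$, which gives the lower bound on $U$.

Define $B_y:H\to L^2$ by $(B_yg)(x)=e^{y\cdot x/2}(S_0T^{1/2}g)(x)$. By (7),
$$\operatorname{tr}(B_y^*B_y)^\beta=e^{3\beta\|y\|^2/2}\,U(T,y).$$
If $\bar y$ is the midpoint of $y$ and $y'$, then $B_y^*B_{y'}=B_{\bar y}^*B_{\bar y}$. Hölder's inequality for Schatten quasi-norms, $\|XY\|_\beta\le\|X\|_{2\beta}\|Y\|_{2\beta}$, holds for every $\beta>0$. It shows that $\log U+\frac32\beta\|y\|^2$ is convex in $y$.

Since every $S_y$ is a contraction, $U\le\operatorname{tr}T^\beta$ everywhere. Hence, for all $w$,
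$$\log\operatorname{tr}T^\beta\ge\log U(T,y+w)\ge\log U(T,y)+2\beta(\Psi_1-y)\cdot w-\tfrac32\beta\|w\|^2.$$
Take $w=\frac23(\Psi_1-y)$.

(b) Let $A$ have eigenvalues $\lambda_j\in(0,1]$ and orthonormal eigenvectors $g_j$. Put $G_s=\sum_j\lambda_j^\beta\|\partial_sg_j\|^2$. Then $\sum_sG_s\le pU$ by (5), and $|(\Psi_1)_s|\le\sqrt{G_s/U}$ by Cauchy–Schwarz.

In the eigenbasis, the derivative of $A^\beta$ has entries $q_{ij}\dot A_{ij}$, where
$$q_{ij}=\frac{\lambda_i^\beta-\lambda_j^\beta}{\lambda_i-\lambda_j},$$
read as a derivative when $\lambda_i=\lambda_j$. We claim that
$$\sqrt{\lambda_i\lambda_j}\,q_{ij}\le\min\{\lambda_i,\lambda_j\}^\beta,\qquad\lambda_jq_{ij}\le\lambda_j^\beta.\tag{9}$$
The first inequality holds because $\sqrt t\,(t^\beta-1)\le t-1$ for $t\ge1$ and $\beta\le1/2$. The second follows from the concavity of $t^\beta$.

Now perturb $T$. Then $\dot A=A^{1/2}EA^{1/2}$ with $\|E\|_F=\|\dot T\|_T$, by congruence invariance. The first inequality in (9), Cauchy–Schwarz and $\lambda_j^{2\beta}\le\lambda_j^\beta$ give
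$$\Big|\frac{d}{dt}\operatorname{tr}(A^\beta\partial_s)\Big|\le\|E\|_F\sqrt{G_s},\qquad|\dot U|\le\|E\|_F\sqrt U.$$
By the quotient rule, $|(\dot\Psi_1)_s|\le2\|E\|_F\sqrt{G_s}/U$. So the squared Frobenius norm of the derivative is at most $\sum_s4G_s/U^2\le4p/U$.

(c) Move $y$ in coordinate direction $s$. The last term of (8) only rescales $A$, so it does not affect $\Psi_1$. The other two terms change $A^\beta$ at rate $K+K^*$, where $K_{ij}=\lambda_jq_{ij}\langle g_i,\partial_sg_j\rangle$. By (9), the nuclear norm of $K$ satisfies
$$\|K\|_1\le\sum_j\|Kg_j\|\le\sum_j\lambda_j^\beta\|\partial_sg_j\|\le\sqrt{UG_s}.$$
By (5) and the quotient rule, every unit vector $u$ has $|u\cdot\dot\Psi_1|\le4\sqrt p\,\|K\|_1/U$. Thus $\|\dot\Psi_1\|^2\le16pG_s/U$. Summing over $s$ gives at most $16p^2$. ∎

**Proof of Lemma 10.** By the kernel formula, every derivative of $\varphi$ in a unit direction has norm $\sqrt2$. Hence $\|\Psi_0-y\|\le1.5\sqrt2/0.6<4$.

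We have $\Psi_0=\frac12\nabla_y\log\mathbb E\,\mu(\xi+\sqrt2y)$. Using (6) and $\partial_sS_y=S_y\partial_s/\sqrt2$, this becomes
$$\Psi_0=\frac{\langle\nabla\mu,\varphi(y)\rangle}{\sqrt2\,\langle\mu,\varphi(y)\rangle}=\frac{\langle\nabla S_y\mu,\omega_y\rangle}{\langle S_y\mu,\omega_y\rangle}.$$
By (5), $\|\Psi_0\|\le5\sqrt p$. The derivative in $\mu$ is $\mathcal LS_y$, where
$$\mathcal Lg=\frac{\langle\nabla g,\omega_y\rangle-\Psi_0\,\langle g,\omega_y\rangle}{\langle\mu,\varphi(y)\rangle},$$
so $\|\mathcal L\|_{\rm op}\le20\sqrt p$.

The derivative in $y$ is $\langle\nabla^2\mu,\varphi(y)\rangle/\langle\mu,\varphi(y)\rangle-2\Psi_0\Psi_0^\top$. Applying (5) twice bounds its Frobenius norm by $55p$. ∎

### C.4 Proof of Theorem 6

Suppose that $n\varepsilon\le kL/\ell^6$, and apply Lemma 8. Choose a smooth function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$ that is $0$ below $k/\ell$ and $1$ above $2k/\ell$. With $U=U(T(z),z)$, define
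$$\psi(z)=\chi(U)\,\Psi_1(T(z),z)+(1-\chi(U))\,\Psi_0(\mu(z),z).$$
This map is continuous, and it is smooth on each simplex.

**Some determinant is large.** Lemmas 8(a) and 9(a) give
$$\tfrac12\le U\le4k^2,\qquad\|\Psi_1-z\|^2\le1.5\,\ell\log(8k^2)\le9\ell^2.$$
Together with Lemma 10, this yields $\|\psi(z)-z\|\le3\ell=R/2$. For $w\in B(R/2)$, the map $z\mapsto w+z-\psi(z)$ sends $B(R)$ to itself. By Brouwer's theorem, the image of $\psi$ contains $B(R/2)$.

For $z$ inside a simplex with ordered vertices $z_0,\dots,z_k$, let $J(z)$ be the $k\times k$ matrix with columns $n\,\psi'(z)(z_i-z_{i-1})$. By the area formula, the image of that simplex has volume at most $\sup|\det J|/(n^kk!)$. Summing over the simplices,
$$2^{-k}\operatorname{vol}B(R)\le\frac{(160k)^k\operatorname{vol}B(R)}{k!}\,\sup_z|\det J(z)|.$$
Since $k!\ge(k/e)^k$ and $320e<1000$, some $z$ satisfies
$$|\det J(z)|\ge1000^{-k}.\tag{10}$$

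**Every determinant is small.** By the chain rule, $J(z)$ is a sum of four matrices. We bound them using Lemma 8(b) and the inequality $\|XY\|_1\le\|X\|_F\|Y\|_F$.

1. *The derivative of $\Psi_1$ in $T$.* This term vanishes unless $U\ge k/\ell$. By Lemma 9(b), its nuclear norm is at most
$$2\sqrt{p\ell/k}\cdot\sqrt k\cdot Ck/\ell^2=O(k/\sqrt\ell).$$

2. *The derivatives of $\Psi_0$ and $\Psi_1$ in $y$.* By Lemmas 9(c) and 10, this term has nuclear norm at most $Cp\sqrt k$. By (2), that is $O(k/\ell)$.

3. *The derivative of $\Psi_0$ in $\mu$.* This term vanishes unless $U\le2k/\ell$. In that case $A$ has at most $2e^6k/\ell$ eigenvalues above $e^{-6\ell}$. The singular values of $S_zT^{1/2}$ are the square roots of the eigenvalues of $A$. So $S_zT^{1/2}$ is the sum of an operator of rank $O(k/\ell)$ and one of norm at most $e^{-3\ell}\le k^{-3}$. The columns of the term are $(1-\chi)\,\mathcal LS_zT^{1/2}u_i$ with $\|u_i\|\le Ck^2$. The term is therefore a matrix of rank $O(k/\ell)$ plus a matrix of nuclear norm $O(\sqrt p)$.

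4. *The derivative of $\chi(U)$.* Every column is a multiple of $\Psi_1-\Psi_0$, so this term has rank at most one.

Thus $J=J_1+J_2$, where $\operatorname{rank}J_1\le r=O(k/\ell)$ and $\|J_2\|_1=O(k/\sqrt\ell)$.

The same estimates bound every column of $J$ by $O(\ell k^2)$. For the fourth term, this uses the bounds on the derivatives of $U$ in Lemma 9(a) and (b). In particular, $\|J\|_{\rm op}\le k^4\le e^{4\ell}$.

The $(r+i)$-th singular value of $J$ is at most the $i$-th singular value of $J_2$. By the AM–GM inequality, for large $N$,
$$|\det J|\le e^{4\ell r}\Big(\frac{\|J_2\|_1}{k-r}\Big)^{k-r}\le\big(C\ell^{-1/4}\big)^k.$$
This contradicts (10) once $N$ is large enough.

Hence $n\varepsilon>kL/\ell^6$. Since $L\ge\frac13\log d$ and $k\ge\min\{\log N,L/\varepsilon\}/(2\ell^5)$, the theorem follows. ∎
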